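\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{The Exact Worst-Case Limits of Data Shuffling with Lookahead for Any Number of Workers and Arbitrary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed learning, a master node repeatedly reassigns $N$ data points among $K$ workers, each able to store $S$ points. The worst-case communication overhead of this process is known when the storage is uncoded and each shuffle is revealed only when it is due. A master that generates the shuffles can, however, announce them early. We determine the optimal tradeoff between storage and worst-case communication with such lookahead, exactly, for all $K$, $N$ and $S$, and with no restriction on the storage or the delivery. A lookahead of $K-1$ iterations always suffices. The tradeoff is an explicit polygon that approaches $(N^2-S^2)/(2KS)$ for large $K$, and it improves on the known optimum without lookahead by a factor of up to two. It is attained by a periodic broadcast that does not depend on the shuffles, with fewer than $K$ pieces per data point at each corner. The converse covers nonlinear codes and also applies without lookahead, where it shows that coded storage can never gain more than a factor of two. Finally, we show that removing the master increases the optimal overhead by a factor of at least $K/(K-1)$, with equality for $S\le N/\sqrt{2K}$.
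\end{abstract}

\section{Introduction}

Large learning tasks are commonly divided among many workers, each of which processes one batch of the data-set at a time. Training benefits from drawing new batches at every iteration. This step, called \textit{data shuffling}, can require moving almost the entire data-set across the network. Spare storage at the workers reduces the traffic, and the basic question is by how much.

Attia and Tandon \cite{AT16} gave this question an information theoretic form, in which a worker can refresh its storage only from its previous content and the master's broadcast. They answered it for two and three workers, assuming uncoded excess storage, and left larger $K$ for future work. The general answer that followed \cite{AT19,EM20} rests on two assumptions. The first is that the storage is uncoded. The second is that the storage is updated without knowledge of later shuffles.

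The first assumption restricts the code. The second withholds information that is usually available: the shuffles come from the system's own random number generator, and drawing them a few iterations early does not change their distribution. In this paper we remove both assumptions and determine the resulting worst-case limit. Knowing the future does not make the problem trivial, since everything a worker stores must still pass over the shared link, and it occupies storage until it is used. Our contributions are as follows.

\noindent $\bullet$ We characterize the optimal worst-case communication with lookahead for all $K$, $N$ and $S$, over all codes (Theorem~\ref{th:1}). The optimal scheme cuts the data into layers and broadcasts parities of one layer per iteration. Each worker divides its excess storage between data it is about to use and data it has just used.

\noindent $\bullet$ We prove a converse that follows each worker through $K$ iterations of a cyclic shuffle and makes no assumption on the form of the storage. It holds for every lookahead, and hence in the original model of \cite{AT16}. There it shows that the scheme of \cite{EM20} is within a factor $2$ of the best code, and within $2N/(N+S)$ at its corner points (Corollary~\ref{cor:2}).

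\noindent $\bullet$ For workers that exchange data without a master, we find the exact tradeoff with lookahead when $S\le N/\sqrt{2K}$. For larger $S$, one more batch of storage per worker is enough to replace the master (Theorem~\ref{th:2}).

\textbf{Related Work:}
Coded shuffling was introduced by Lee \emph{et al.} \cite{Lee18}, building on coded caching \cite{MN14}. After \cite{AT16}, the case of no excess storage was solved in \cite{AT16b}. For uncoded storage, a converse for every $K$ was proved in \cite{AT19}, and Elmahdy and Mohajer \cite{EM20} gave a matching scheme. Wan \emph{et al.} \cite{Wan20} studied the problem without a master and obtained bounds within a factor $3/2$, again for uncoded storage. None of these works uses future shuffles.

Dryden \emph{et al.} \cite{Dry21} observed that the random seed reveals all future accesses, and built a prefetching system on this observation, without coding. That clients of a periodic broadcast save storage by prefetching goes back to the broadcast disks of Acharya, Franklin and Zdonik \cite{AFZ96}. Our scheme combines their idea with the use of MDS parities for receivers with different side information \cite{BK06}. Our converse starts from the device in \cite{AT16} of tracking one worker over consecutive shuffles. It averages entropies over cyclic windows, as in the sliding-window inequality of \cite{JML14}; a related use of Han's inequality in caching appears in \cite{STC15}. The new step is to slide two windows, one over time and one over the data, and to combine the resulting inequalities with weights that make the bound tight.

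\section{System Model}

The master holds a data-set of $N$ independent points $x_1,\ldots,x_N$, each uniform on $\{0,1\}^d$. There are $K\ge2$ workers, and $K$ divides $N$. A \textit{schedule} is a sequence of shuffles $\pi_0,\pi_1,\ldots$, where $\pi_t$ partitions the data-set into batches $A_1^t,\ldots,A_K^t$ of $b=N/K$ points each. We use the same symbol for a batch and for its set of indices.

At time $t$, worker $k$ has storage content $Z_k^t$, which must satisfy the \textit{storage} and \textit{processing constraints}
\begin{equation}\label{eq:store}
H(Z_k^t)\le Sd,\qquad H(A_k^t\mid Z_k^t)=0 .
\end{equation}
Here $b\le S\le N$. The initial contents $Z_k^0$ are arbitrary functions of the data-set.

A scheme has \textit{lookahead} $L\in\{1,2,\ldots,\infty\}$ if the functions that it uses at time $t$ depend on the schedule only through $\pi_0,\ldots,\pi_{t+L-1}$. The schemes of \cite{AT16,AT19,EM20} have $L=1$. Every iteration $t\ge1$ has two phases.

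\subsection{Data Delivery Phase}
The master broadcasts a function $X^t$ of the data-set to all workers. The rate of the iteration is $H(X^t)/d$.

In the \textit{decentralized} variant \cite{Wan20}, the master is absent after time $0$. Each worker $k$ instead broadcasts a function $X_k^t$ of $Z_k^{t-1}$. We then write $X^t=(X_1^t,\ldots,X_K^t)$, and the rate is $\sum_k H(X_k^t)/d$.

\subsection{Storage Update Phase}
Each worker computes its new content from its old content and the broadcast:
\begin{equation}\label{eq:update}
H(Z_k^{t}\mid Z_k^{t-1},X^t)=0 .
\end{equation}
Together with (\ref{eq:store}), this requires the worker to decode its new batch. All the functions involved may be nonlinear and may vary with time.

\begin{definition}[\textbf{Worst-Case Communication}]
The worst-case rate of a scheme is the supremum of its rate over all schedules and all $t\ge1$. We write $R_L^*(K,S)$ for the infimum of the worst-case rate over all $d$ and all schemes with storage $S$ and lookahead $L$. The same quantity in the decentralized variant is $R_L^{\sf dec}(K,S)$.
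\end{definition}

Both quantities are non-increasing in $S$ and in $L$. We often measure storage and rate in batches, writing
\[
\sigma=S/b\in[1,K],\qquad r=R/b .
\]
The memory sharing argument of \cite{AT16} carries over.

\begin{claim}\label{cl:convex}
$R_L^*(K,S)$ and $R_L^{\sf dec}(K,S)$ are convex in $S$.
\end{claim}
\begin{proof}
Split the bits of every data point into blocks, and run one of two given schemes on each block. This realizes every rational convex combination of their storage--rate pairs. For an irrational combination, approximate the weights from the side of the smaller storage.
\end{proof}

\section{Main Results}

For integers $1\le a\le n\le K-1$, define the point
\begin{equation}\label{eq:points}
P_{n,a}=(\sigma_{n,a},\,r_{n,a})=\left(\frac{n+1}{2}+\frac{a(a-1)}{2n},\ \frac{K-a}{n}\right).
\end{equation}
Let $F_K$ be the lower convex envelope, on $[1,K]$, of these points and the point $(K,0)$.

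\begin{theorem}\label{th:1}
For every $K\ge 2$, every multiple $N$ of $K$, every $N/K\le S\le N$, and every lookahead $L\ge\min\{K-1,\ 2KS/N-1\}$,
\begin{equation}\label{eq:main}
R_L^*(K,S)=\frac NK\,F_K\!\left(\frac{KS}{N}\right).
\end{equation}
For every smaller $L$, the right-hand side is a lower bound on $R_L^*(K,S)$.
\end{theorem}

\begin{theorem}\label{th:2}
For all $K$, $N$, $S$ and $L$,
\begin{equation}\label{eq:dec}
R_L^{\sf dec}(K,S)\ \ge\ \frac{K}{K-1}\,R_\infty^*(K,S).
\end{equation}
Let $L$ be as in the first part of Theorem~\ref{th:1}. Then equality holds in (\ref{eq:dec}) for $S\le N/\sqrt{2K}$, and $R_L^{\sf dec}(K,S)\le R_\infty^*(K,S-N/K)$ for $S\ge 2N/K$.
\end{theorem}

The proof of Theorem~\ref{th:1} also identifies the corners of $F_K$. Put $\Lambda=K(K-1)/2$, and for $0<\lambda\le\Lambda$ let
\begin{equation}\label{eq:na}
n(\lambda)=\min\Big\{n:\sum_{i=1}^n i\ge\lambda\Big\},\qquad
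a(\lambda)=\min\Big\{a:\sum_{i=1}^a (K-i)\ge\lambda\Big\}.
\end{equation}
The graph of $F_K$ is the polygonal path through the points $P_{n(\lambda),a(\lambda)}$, $\lambda=1,\ldots,\Lambda$, followed by $(K,0)$. The first cases are listed below.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l}
K&\text{corner points }(\sigma,r)\\ \hline
2&(1,1),\ (2,0)\\
3&(1,2),\ (\tfrac32,1),\ (2,\tfrac12),\ (3,0)\\
4&(1,3),\ (\tfrac32,\tfrac32),\ (\tfrac73,\tfrac23),\ (3,\tfrac13),\ (4,0)\\
5&(1,4),\ (\tfrac32,2),\ (2,\tfrac43),\ (\tfrac73,1),\ (\tfrac{11}4,\tfrac34),\ (\tfrac{13}4,\tfrac12),\ (4,\tfrac14),\ (5,0)
\end{array}
\]
For many workers, the polygon approaches a simple curve.

\begin{corollary}\label{cor:1}
For all parameters,
\begin{equation}\label{eq:smooth}
R_\infty^*(K,S)\ge\frac{N^2-S^2}{2KS}.
\end{equation}
The ratio of the two sides tends to $1$ when $K\to\infty$ with $S/N\in(0,1)$ fixed, and also when $\sigma\to\infty$ with $\sigma/K\to0$.
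\end{corollary}
\begin{proof}
At $(\sigma,r)=P_{n,a}$ we have $a=K-nr$, and $\sigma\ge(n^2+a^2)/(2n)$ because $a\le n$. Hence
\[
\sigma+Kr\ \ge\ \frac{n^2(1+r^2)+K^2}{2n}\ \ge\ K\sqrt{1+r^2}.
\]
The region $\sigma+Kr\ge K\sqrt{1+r^2}$ is convex and contains $(K,0)$, so it contains the graph of $F_K$. Squaring gives $r\ge(K^2-\sigma^2)/(2K\sigma)$, which is (\ref{eq:smooth}).

For the first limit, fix $0<s<S/N$ and take $n=\lfloor 2sK/(1+s^2)\rfloor$ and $a=\lfloor sn\rfloor$. Then $\sigma_{n,a}/K\to s$ and $r_{n,a}\to(1-s^2)/(2s)$. Now let $s$ increase to $S/N$. For the second limit, take $a=1$ and $n=\lfloor2\sigma\rfloor-1$.
\end{proof}

We next compare with the model without lookahead. Let $R_{\sf u}(K,S)$ be the piecewise linear function through the points $\big(mb,\ b(K-m)/m\big)$, $m=1,\ldots,K$. It is achievable with $L=1$, and it is the optimal worst-case rate for $L=1$ and uncoded storage \cite{AT19}, \cite[Theorems 4 and 5]{EM20}.

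\begin{corollary}\label{cor:2}
For all parameters,
\[
\tfrac12R_{\sf u}(K,S)\le R_\infty^*(K,S)\le R_1^*(K,S)\le R_{\sf u}(K,S).
\]
When $\sigma$ is an integer, the factor $\frac12$ can be replaced by $\frac{N+S}{2N}$.
\end{corollary}
\begin{proof}
Only the first inequality needs proof. For integer $\sigma$, the stronger form is (\ref{eq:smooth}). In general $R_{\sf u}/b=Kg(\sigma)-1$, where $g$ interpolates $1/x$ linearly between integers. The function $g$ is convex, and $g(x)\le1/\lfloor x\rfloor$. By (\ref{eq:size}) below, $\sigma_{n,a}\ge\max\{a,(n+1)/2\}$, so $g(\sigma_{n,a})\le\min\{1/a,2/n\}$. Therefore
\[
Kg(\sigma_{n,a})-1=(K-a)g(\sigma_{n,a})+\big(a\,g(\sigma_{n,a})-1\big)\le2r_{n,a}.
\]
The region $Kg(\sigma)-1\le2r$ is convex and contains $(K,0)$, so it contains the graph of $F_K$.
\end{proof}

Thus lookahead and coded storage together can at most halve the worst-case overhead, and by Corollary~\ref{cor:1} the factor two is approached. For instance, let $K=100$ and $S=N/10$. The scheme of \cite{EM20} sends $9$ batches per iteration and cuts each point into $\binom{99}{9}>10^{12}$ pieces. The scheme for $P_{19,1}$ sends $99/19\approx5.21$ batches and uses $19$ pieces.

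\section{Proof of Theorem \ref{th:1} (Shuffling with a Master)}

\subsection{Achievability with a master}\label{sec:ach}

The point $(K,0)$ is achieved by storing the whole data-set. We show that $P_{n,a}$ is achievable with lookahead $n$.

Choose $d$ to be a multiple of $n$ with $2^{d/n}\ge N$, and let $\mathbb F$ be the field with $2^{d/n}$ elements. Cut each data point into $n$ symbols of $\mathbb F$. The $\ell$-th symbols of all $N$ points form the \textit{layer} $y^{\ell}\in\mathbb F^N$, where the superscript is read modulo $n$. Let $V$ be an $(N-ab)\times N$ Vandermonde matrix on $N$ distinct elements of $\mathbb F$. Any $N-ab$ of its columns are linearly independent. Hence a vector $y\in\mathbb F^N$ is determined by $Vy$ together with any $ab$ of its coordinates.

Layer $y^\tau$ will be decoded at time $\tau$, and again at time $\tau+n$. In between, a worker keeps the coordinates that it still has to process, and $ab$ coordinates with which to decode the layer next time. We make these two sets overlap.

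Set $A_k^t=A_k^0$ for $t<0$. For $\tau>-n$, let $C_k^\tau$ be the set
\[
A_k^{\tau+n-a}\cup\cdots\cup A_k^{\tau+n-1},
\]
padded if necessary with the smallest missing indices so that $|C_k^\tau|=ab$. For $\tau\le t\le\tau+n-1$, put
\begin{equation}\label{eq:sets}
U_k^{\tau,t}=C_k^\tau\cup A_k^{t}\cup A_k^{t+1}\cup\cdots\cup A_k^{\tau+n-1}.
\end{equation}
The content $Z_k^t$ consists of the coordinates $U_k^{\tau,t}$ of the layer $y^\tau$, for each of $\tau=t-n+1,\ldots,t$. It depends on the schedule only up to time $t+n-1$.

These $n$ values of $\tau$ cover every layer once, and each set $U_k^{\tau,t}$ contains $A_k^t$. So the processing constraint holds. To count the storage, let $i=\tau+n-t$, which runs over $1,\ldots,n$. If $i\le a$, then $U_k^{\tau,t}=C_k^\tau$. If $i>a$, then $U_k^{\tau,t}$ is the union of $C_k^\tau$ and $i-a$ further batches. The storage, in batches, is therefore at most
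\begin{equation}\label{eq:size}
\frac1n\sum_{i=1}^n\max\{i,a\}=\frac{n+1}2+\frac{a(a-1)}{2n}=\sigma_{n,a}.
\end{equation}

\noindent\underline{\textbf{Data Delivery:}} At time $t\ge1$, the master sends
\[
X^t=Vy^{t}.
\]
This takes $(N-ab)d/n$ bits, which is $r_{n,a}$ batches. The content $Z_k^{t-1}$ includes the $ab$ coordinates $C_k^{t-n}$ of $y^{t-n}=y^t$. Hence every worker decodes the whole layer $y^t$.

\noindent\underline{\textbf{Storage Update:}} From the decoded layer, worker $k$ keeps the coordinates $U_k^{t,t}$. For each other layer we have $U_k^{\tau,t}\subseteq U_k^{\tau,t-1}$, so the worker only discards symbols. This produces $Z_k^t$, and $P_{n,a}$ is achieved for every schedule.

\begin{example}[$N=K=3$, $S=\frac32$]\normalfont
Take $n=2$ and $a=1$, and cut each point into halves $x_m^{(0)},x_m^{(1)}$. Binary parities suffice here. At time $t$, with $\ell=t \bmod 2$, the master sends $x_1^{(\ell)}\oplus x_2^{(\ell)}$ and $x_2^{(\ell)}\oplus x_3^{(\ell)}$. Each worker uses its previous point to decode all three halves with superscript $\ell$. It already holds the other half of its new point. It keeps the new point, together with half $\ell$ of the point that it will process next. The rate is $1$, against $5/4$ in \cite[Theorem 2]{AT16}.
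\end{example}

\begin{remark}[\textbf{Who needs the lookahead}]\normalfont
The broadcast is periodic and is the same for all schedules. Each worker needs to know only its own upcoming batches. The same broadcast therefore serves any number of additional workers, with arbitrary batches of size $b$.
\end{remark}

\subsection{Converse with a master}\label{sec:conv}

Fix any scheme with any lookahead. Partition the data-set into batches $B_m$, $m\in\mathbb Z_K$, and apply the cyclic schedule
\[
A_k^t=B_{k+t}.
\]
Once the schedule is fixed, all messages and storage contents are functions of the data-set. Throughout this subsection, entropies are measured in units of $bd$ bits. Thus $H(B_m)=1$, $H(Z_k^t)\le\sigma$, and every entropy is at most $K$.

\begin{remark}[\textbf{Outline of the converse}]\normalfont
Consider an observer who starts listening at time $t$ with empty storage and needs the batches of worker $k$. Whatever the observer cannot decode must have been held in $Z_k^t$. After $i$ iterations, the observer has seen $i$ broadcasts and $i$ batches. As $k$ varies, the same broadcasts are paired with every cyclic window of batches. This limits both how quickly the broadcasts can add unresolved information and how quickly the batches can resolve it.
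\end{remark}

For $0\le i,j\le K$, define
\begin{align}
f(i,j)&=\lim_T\frac1{TK}\sum_{t=0}^{T-1}\sum_{m\in\mathbb Z_K}H\big(X^{t+1},\ldots,X^{t+i}\,\big|\,B_m,\ldots,B_{m+j-1}\big),\label{eq:f}\\
\rho&=\lim_T\frac1{TK}\sum_{t=0}^{T-1}\sum_{k=1}^KH\big(X^{t+1}\,\big|\,Z_k^{t}\big).\label{eq:rho}
\end{align}
These are finitely many bounded sequences, and we take the limits along one subsequence $T\to\infty$ on which all of them converge. Such a limiting average is unchanged if $m$ is shifted by a constant. It is also unchanged if $t$ is shifted by a constant, since the terms are bounded. Clearly $f(0,j)=0$ and $f(i,K)=0$.

For $1\le i\le K-1$, put
\begin{equation}\label{eq:pq}
p_i=f(i,i)-f(i-1,i),\qquad q_i=f(i,i)-f(i,i+1).
\end{equation}

\begin{claim}\label{cl:window}
For $1\le i\le K-1$, we have $p_i\le f(i,i)/i$ and $q_i\le f(i,i)/(K-i)$.
\end{claim}
\begin{proof}
By the chain rule and a shift of $t$, the difference $f(l,i)-f(l-1,i)$ is the average of
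\[
H\big(X^{t}\,\big|\,X^{t-l+1},\ldots,X^{t-1},\,B_m,\ldots,B_{m+i-1}\big).
\]
This is non-increasing in $l$. The $i$ differences with $l=1,\ldots,i$ sum to $f(i,i)$, and $p_i$ is the last of them. This gives the first bound.

Next, $f(i,j)-f(i,j+1)$ is the average of $I(X^{t+1},\ldots,X^{t+i};B_{m+j}\mid B_m,\ldots,B_{m+j-1})$. Since the batches are independent, a shift of $m$ shows that for $j\le K-1$ it is the average of
\[
1-H\big(B_m\,\big|\,B_{m-j},\ldots,B_{m-1},\,X^{t+1},\ldots,X^{t+i}\big).
\]
This is non-decreasing in $j$. The $K-i$ differences with $j=i,\ldots,K-1$ sum to $f(i,i)$, and $q_i$ is the first of them. This gives the second bound.
\end{proof}

\begin{claim}\label{cl:storage}
For any weights $u_i,w_i\in[0,1]$,
\begin{equation}\label{eq:storagebound}
\sigma\ \ge\ 1+\sum_{i=1}^{K-1}w_i(1-q_i)+\sum_{i=1}^{K-1}u_i(p_i-\rho).
\end{equation}
\end{claim}
\begin{proof}
Fix $k$ and $t$, and write $Z=Z_k^t$, $m=k+t$, and
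\[
Y_i=\big(B_m,\ldots,B_{m+i},\,X^{t+1},\ldots,X^{t+i}\big).
\]
By the chain rule,
\begin{equation}\label{eq:chain}
\sigma\ge I(Z;Y_{K-1})=I(Z;B_m)+\sum_{i=1}^{K-1}\Big[I\big(Z;X^{t+i}\,\big|\,Y_{i-1}\big)+I\big(Z;B_{m+i}\,\big|\,Y_{i-1},X^{t+i}\big)\Big].
\end{equation}
The first term is $1$, by (\ref{eq:store}). For the other terms,
\begin{align*}
I\big(Z;X^{t+i}\,\big|\,Y_{i-1}\big)&\overset{(a)}{\ge} H\big(X^{t+i}\,\big|\,Y_{i-1}\big)-H\big(X^{t+i}\,\big|\,Z_k^{t+i-1}\big),\\
I\big(Z;B_{m+i}\,\big|\,Y_{i-1},X^{t+i}\big)&\overset{(b)}{=}H\big(B_{m+i}\,\big|\,Y_{i-1},X^{t+i}\big).
\end{align*}
Here $(a)$ holds because $(Z,Y_{i-1})$ determines $Z_k^{t+i-1}$, by (\ref{eq:update}). Likewise, $(b)$ holds because $(Z,Y_{i-1},X^{t+i})$ determines $Z_k^{t+i}$, and hence $A_k^{t+i}=B_{m+i}$.

For each $t$, the index $m$ runs over $\mathbb Z_K$ as $k$ runs over the workers. So the right-hand sides of $(a)$ and $(b)$ have averages $p_i-\rho$ and $1-q_i$ over $k$ and $t$. The terms of (\ref{eq:chain}) are non-negative, so we may first multiply them by $u_i$ and $w_i$, respectively. Applying $(a)$ and $(b)$ and averaging then gives (\ref{eq:storagebound}).
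\end{proof}

We now choose the weights. Fix a real $\lambda\in(0,\Lambda]$, and let $n=n(\lambda)$ and $a=a(\lambda)$ be as in (\ref{eq:na}). Then $n\le K-1$. Also $a\le n$, because $\sum_{i\le n}(K-i)\ge\sum_{i\le n}i\ge\lambda$. Set
\[
u_i=1\ \ (i<a),\qquad u_i=0\ \ (i>a),\qquad w_i=1\ \ (i<n),\qquad w_i=0\ \ (i>n),
\]
and let $u_a,w_n\in(0,1]$ be the unique values for which
\begin{equation}\label{eq:balance}
\sum_{i=1}^{K-1}(K-i)\,u_i=\lambda=\sum_{i=1}^{K-1}i\,w_i .
\end{equation}

\begin{claim}\label{cl:key}
With these weights, $\sum_{i=1}^{K-1}w_iq_i\le\sum_{i=1}^{K-1}u_ip_i$.
\end{claim}
\begin{proof}
Set $\theta_0=1$ and $\theta_{K-1}=0$, and define $\theta_1,\ldots,\theta_{K-2}$ by
\begin{equation}\label{eq:theta}
i(K-1-i)\,\theta_i=\sum_{j=1}^{i}\big[(K-j)u_j-jw_j\big].
\end{equation}
Equation (\ref{eq:theta}) also holds for $i=0$ and, by (\ref{eq:balance}), for $i=K-1$. We first check that
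\begin{equation}\label{eq:signs}
\theta_{i-1}\ge u_i\quad\text{and}\quad\theta_i\le w_i\qquad(1\le i\le K-1).
\end{equation}
The conditions on $\theta_0$ and $\theta_{K-1}$ are immediate. For $1\le i\le K-2$ we need $u_{i+1}\le\theta_i\le w_i$. Note that $\sum_{j\le i}(K-2j)=i(K-1-i)$.

\noindent$\bullet$ \textbf{Case 1:} $i<a$. Here $u_j=w_j=1$ for all $j\le i$, so $\theta_i=1=w_i$.

\noindent$\bullet$ \textbf{Case 2:} $a\le i<n$. Here $u_{i+1}=0$, and $w_j=1$ for all $j\le i$. The sum in (\ref{eq:theta}) equals $\lambda-\sum_{j\le i}jw_j\ge0$, and it is at most $\sum_{j\le i}(K-2j)$. So $0\le\theta_i\le1$.

\noindent$\bullet$ \textbf{Case 3:} $i\ge n$. The sum equals $\lambda-\lambda$, so $\theta_i=0=u_{i+1}$.

This proves (\ref{eq:signs}). Next, subtract (\ref{eq:theta}) at $i-1$ from (\ref{eq:theta}) at $i$, and divide by $i(K-i)$. After rearranging,
\begin{equation}\label{eq:identity}
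\frac{\theta_{i-1}-u_i}{i}+\frac{w_i-\theta_i}{K-i}=\theta_{i-1}-\theta_i\qquad(1\le i\le K-1).
\end{equation}
Claim~\ref{cl:window}, (\ref{eq:signs}) and (\ref{eq:identity}) give
\[
(\theta_{i-1}-u_i)\,p_i+(w_i-\theta_i)\,q_i\ \le\ (\theta_{i-1}-\theta_i)\,f(i,i).
\]
By (\ref{eq:pq}), this is the same as
\[
w_iq_i-u_ip_i\ \le\ \theta_{i-1}f(i-1,i)-\theta_i f(i,i+1).
\]
Summed over $i=1,\ldots,K-1$, the right-hand side telescopes to $\theta_0f(0,1)-\theta_{K-1}f(K-1,K)=0$.
\end{proof}

Let $\alpha(\lambda)=\sum_iu_i>0$ and $\beta(\lambda)=1+\sum_iw_i$. Claims~\ref{cl:storage} and~\ref{cl:key} give
\begin{equation}\label{eq:line-rho}
\sigma+\alpha(\lambda)\,\rho\ \ge\ \beta(\lambda)\qquad(0<\lambda\le\Lambda).
\end{equation}
If the scheme has a worst-case rate of $r$ batches, then $\rho\le r$. Hence every scheme satisfies
\begin{equation}\label{eq:line}
\sigma+\alpha(\lambda)\,r\ \ge\ \beta(\lambda)\qquad(0<\lambda\le\Lambda).
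\end{equation}

It remains to show that these lines trace out $F_K$. Substituting $u_a=\alpha-a+1$ and $w_n=\beta-n$ in (\ref{eq:balance}) yields
\[
(K-a)\,\alpha+\frac{a(a-1)}2=\lambda=n\beta-\frac{n(n+1)}2 .
\]
Dividing by $n$ gives $\sigma_{n,a}+\alpha\,r_{n,a}=\beta$. So the point $P(\lambda)=P_{n(\lambda),a(\lambda)}$ meets (\ref{eq:line}) with equality.

The functions $\alpha$ and $\beta$ are continuous in $\lambda$, while $P(\lambda)$ depends only on $\lceil\lambda\rceil$. For an integer $\lambda<\Lambda$, taking the limit from the right shows that $P(\lambda+1)$ also lies on the line with parameter $\lambda$. The line with parameter $\Lambda$ is $\sigma+(K-1)r=K$, which contains $(K,0)$.

Let $\Gamma$ be the polygonal path through $P(1)=(1,K-1),\,P(2),\ldots,P(\Lambda),\,(K,0)$. We have shown that every segment of $\Gamma$ lies on one of the lines in (\ref{eq:line}). Hence, for each $(\sigma,r)\in\Gamma$,
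\[
r\ \overset{(a)}{\le}\ R_\infty^*(K,\sigma b)/b\ \le\ R_{K-1}^*(K,\sigma b)/b\ \overset{(b)}{\le}\ F_K(\sigma)\ \overset{(c)}{\le}\ r ,
\]
where $(a)$ is (\ref{eq:line}), $(b)$ follows from Section~\ref{sec:ach} and Claim~\ref{cl:convex}, and $(c)$ follows from the definition of $F_K$. The path passes through every $\sigma\in[1,K]$. So it is the graph of $F_K$, and (\ref{eq:main}) holds for $L\ge K-1$.

Finally, let $L<K-1$. The part of $\Gamma$ from $P(1)$ to $P(L(L+1)/2)$ uses only corners with $n\le L$, so it is achievable with lookahead $L$. Its last corner has $n=L$, and hence storage at least $(L+1)/2$. Thus (\ref{eq:main}) holds whenever $\sigma\le(L+1)/2$. Since $R_L^*\ge R_\infty^*$ for every $L$, Theorem~\ref{th:1} is proved.

\section{Proof of Theorem \ref{th:2} (Shuffling without a Master)}

\subsection{Achievability without a master}

Use the storage of Section~\ref{sec:ach} with $a=1$. At time $t$, worker $k$ broadcasts the coordinates $A_k^{t-1}$ of the layer $y^t$, which it holds. These coordinates make up the whole layer, so the update proceeds as before. The rate is $K/n=\frac K{K-1}r_{n,1}$ batches.

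By (\ref{eq:na}), the corners $P(1),\ldots,P(K-1)$ all have $a=1$. The last of them has storage $(n_0+1)/2$, where $n_0=n(K-1)$. Since $n_0(n_0+1)\ge2(K-1)$ and $n_0\ge1$, we have $(n_0+1)^2\ge2K$. So this part of $\Gamma$ covers all $\sigma\le\sqrt{K/2}$, that is, all $S\le N/\sqrt{2K}$. By Claim~\ref{cl:convex}, the rate $\frac K{K-1}R_\infty^*(K,S)$ is achievable in this range. Only corners with $n\le\min\{K-1,\lceil2\sigma-1\rceil\}\le L$ are used.

For the last statement of the theorem, recall that the master in Section~\ref{sec:ach} only ever sends the $n$ strings $Vy^1,\ldots,Vy^n$. Their total length is less than $Nd$ bits. Take $d$ to be a multiple of $nK$, cut each string into $K$ equal parts, and let worker $k$ permanently store the $k$-th part of each. This adds less than one batch to its storage, and the workers can now produce the master's broadcast themselves. Applying this at the corners of $\Gamma$ and using Claim~\ref{cl:convex} gives $R_L^{\sf dec}(K,S)\le R_\infty^*(K,S-b)$.

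\subsection{Converse without a master}

The joint message $X^t=(X_1^t,\ldots,X_K^t)$ is a function of the data-set, so the derivation of (\ref{eq:line-rho}) applies unchanged. Since $X_k^{t+1}$ is a function of $Z_k^t$,
\[
\frac1K\sum_{k=1}^KH\big(X^{t+1}\,\big|\,Z_k^t\big)\ \le\ \frac1K\sum_{k=1}^K\sum_{j\ne k}H\big(X_j^{t+1}\big)=\frac{K-1}K\sum_{j=1}^KH\big(X_j^{t+1}\big).
\]
A scheme with a worst-case rate of $r$ batches therefore has $\rho\le\frac{K-1}Kr$. The lines in (\ref{eq:line-rho}) trace out $F_K$, so $\rho\ge F_K(\sigma)$. Together these give (\ref{eq:dec}), and Theorem~\ref{th:2} is proved.

\section{Conclusions}

We determined the optimal worst-case communication of data shuffling with lookahead for every number of workers and every storage size, over all codes. Uncoded storage and a fixed periodic broadcast are optimal: neither nonlinear coding, nor adapting the broadcast to the schedule, nor a lookahead beyond $K-1$ iterations lowers the worst-case rate. The same converse bounds the gain of coded storage in the model without lookahead, and it settles the decentralized problem with lookahead for $S\le N/\sqrt{2K}$.

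Two cases are not settled here. When the lookahead is shorter than Theorem~\ref{th:1} requires, our results locate the optimum only within a factor of two. In the decentralized problem with larger storage, we give upper and lower bounds but not the exact value.

\end{document}
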